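# Reduction of Maximum Entropy Models to Hidden Markov Models Without Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman reduced maximum entropy (maxent) models to HMMs with tied parameters and non-emitting loops. We ask when the loops are needed, if any parameterization may be used. For joint models with indicator features, they never are. In particular, the distributions of any positive discrete Markov random field model are exactly the marginals of one Bayesian network with tied parameters. For conditional models there is a threshold. With any number of classes, a classifier with two categorical inputs needs no loops on any bounded range of weights. With three inputs that take enough values, no loop-free model works, even locally.

## 1 Introduction

A maximum entropy (maxent) model gives an output $x$, in a history $h$, the probability

$$P(x|h)=\frac{\prod_{i=1}^g\lambda_i^{f_i(x,h)}}{\sum_{x'}\prod_{i=1}^g\lambda_i^{f_i(x',h)}}\qquad(1)$$

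where the weights $\lambda_i$ are positive and the features $f_i$ are 0 or 1. We take the sets of outputs and histories to be finite. A model with one history is *joint*. Another important case is the *classifier*, where $h$ is a tuple of categorical inputs, and there is one feature for each choice of an output, an input, and a value of that input.

Goodman (2002) showed that every maxent model is a Hidden Markov Model (HMM) with tied transition probabilities. His network attempts to produce an output and starts over when it fails. This loop performs the division in Equation 1. He observed that the usual way of eliminating such loops ruins the tying, and argued that Bayesian networks seem to allow no analogous reduction.

A network without loops computes polynomials in its parameters, so in general those parameters cannot be the $\lambda_i$. But they could be something else, and there could be many more of them. We ask whether *some* tied, loop-free network has the same set of distributions as the maxent model.

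In Section 2, we show that for joint models the answer is always yes. Moreover, every interior fixed point of forward-backward training on our network is the maxent solution. In Section 3, we extend the reduction to classifiers with two inputs and bounded weights. In Section 4, we show that it cannot be extended to three inputs, or to Conditional Random Fields, and that it extends to a Bradley–Terry model exactly when the comparison graph is bipartite. We finish with a discussion of earlier work and of what remains open.

## 2 Reduction to Loop-Free HMMs

We call the collection of all the numbers $P(x|h)$ a *table*, and write $\mathcal E$ for the set of tables given by Equation 1. In the coordinates $\log\big(P(x|h)/P(x_0|h)\big)$, for a fixed output $x_0$, the set $\mathcal E$ is a linear space spanned by integer vectors. It is therefore a connected manifold, and it consists of the positive tables that satisfy certain polynomial equations. Discarding histories maps it linearly onto a smaller model.

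A *loop-free HMM* has a finite acyclic network for each history, in which only the last arc of a path emits. Each state either has fixed transition probabilities, or flips a coin with probabilities $\theta_j,1-\theta_j$. The parameters $\theta_1,\dots,\theta_d$ are shared among states and histories. Equivalently, we have a finite Bayesian network with hidden variables, whose conditional distributions are fixed or tied.

The HMM *represents* $K\subseteq\mathcal E$ if the set of its tables, for $\theta\in(0,1)^d$, contains $K$ and is contained in $\mathcal E$. The second condition is what keeps training inside the maxent model.

Call a nonnegative combination of products of the $\theta_j$ and $1-\theta_j$ a *coin polynomial*. By "the cube" we mean the closed cube of parameter values. The following lemma is a standard fact about Bernstein polynomials.

**Lemma 1** *A polynomial that is positive on the cube is a coin polynomial. Coin polynomials $P(x|h)$ with $\sum_xP(x|h)=1$ form the table of a loop-free HMM.*

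*Proof* For large $n$, expand in the basis $\prod_j\binom n{k_j}\theta_j^{k_j}(1-\theta_j)^{n-k_j}$. The $k$th coefficient of the monomial $\theta^m$ is $\prod_j\binom{k_j}{m_j}/\binom n{m_j}=(k/n)^m+O(1/n)$, uniformly in $k$. So a positive polynomial eventually has positive coefficients.

For the second claim, multiplying by factors $\theta_j+(1-\theta_j)$ shows that the coefficients of each $P(x|h)$ are nonnegative. For each $k$ and $h$, they sum over $x$ to 1. Flip every coin $n$ times, let $k$ count the heads, and emit $x$ with probability equal to the $k$th coefficient of $P(x|h)$. ◇

For the rest of this section the model is joint, and $f(x)\in\{0,1\}^g$ is the feature vector of $x$.

A simple example shows how division can be avoided. Draw two independent samples from $P\in\mathcal E$. If they agree on $f_i$, keep the first. Otherwise, keep the one with $f_i=1$ with probability $\theta$, and the other with probability $1-\theta$. Write $B=P(f_i=1)$ and $A=1-B$. This *tournament* multiplies $P(x)$ by $B+2A\theta$ if $f_i(x)=1$, and by $A+2B(1-\theta)$ otherwise. The result is again in $\mathcal E$, with $\lambda_i$ multiplied by

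$$\frac{B+2A\theta}{A+2B(1-\theta)}.\qquad(2)$$

This factor takes every value in $[\frac12,2]$. Nested tournaments, started from the uniform distribution, thus represent any compact subset of $\mathcal E$.

To obtain all of $\mathcal E$ from one network, we must let probabilities approach zero. We use $g$ selector coins $\sigma_1,\dots,\sigma_g$. When $\sigma$ is near $f(x)$, the network will cover the distributions in which $x$ is a most likely output. The next two lemmas modify a network near the corner $\sigma=0$ while leaving the other corners alone. Let $\chi=\prod_i(1-\sigma_i)$.

**Lemma 2** *Let $\Delta(\sigma,\theta)$ be a coin polynomial with $\Delta(0,\theta)=1$. For large $n$, $1-\chi^n\Delta$ is a coin polynomial, positive at all points of the cube with $\sigma\ne0$.*

*Proof* Write $\Delta=1+\sum_i\sigma_ir_i$ with polynomials $r_i$, and take $n\ge2$ larger than every $r_i$ on the cube. Flip each selector $n$ times, and let $R$ be the probability of at least two heads in total. Then $1=\chi^n+n\sum_i\sigma_i\chi^n/(1-\sigma_i)+R$, and so

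$$1-\chi^n\Delta=R+n\sum_i\frac{\sigma_i^2\chi^n}{1-\sigma_i}+\chi^n\sum_i\sigma_i(n-r_i).$$

Every term is a coin polynomial, and $R>0$ when $\sigma\neq0$. ◇

**Lemma 3** *Suppose that some output has $f(x)=0$. Let $P(x)$ be coin polynomials in $\sigma,\theta$ that sum to 1, are uniform at $\sigma=0$, and are positive on the cube wherever $\chi>0$. Let $s_1,\dots,s_m$ be integer linear forms, nonnegative on all feature vectors. Then, with new parameters $\tau_1,\dots,\tau_m$, there are coin polynomials $\phi_l,a_i,b_i$ such that*

$$P'(x)=P(x)\prod_l\phi_l^{s_l(f(x))}\prod_ia_i^{1-f_i(x)}b_i^{f_i(x)}\qquad(3)$$

*sums to 1, and such that on the cube:*

1. *$\phi_l=4\tau_l$ when $\sigma=0$, and $\phi_l>0$ when $\sigma\ne0$;*
2. *$a_i,b_i>0$ and $\frac12\le b_i/a_i\le2$;*
3. *$\phi_l=a_i=b_i=1$ when $\chi=0$.*

*Proof* Let $X_i=\{x:f_1(x)=\dots=f_i(x)=0\}$ and $Z_i=P(X_i)$, so that $Z_0=1$. We normalize one feature at a time.

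For the moment, treat the $b_i$ and the numbers $Q(x)$, $x\notin X_g$, as indeterminates, and put $Q=P$ on $X_g$. Define $a_g,\dots,a_1$ in turn by

$$\sum_{x\in X_{i-1}}Q(x)\prod_{k\ge i}a_k^{1-f_k(x)}b_k^{f_k(x)}=Z_{i-1}.\qquad(4)$$

The outputs in $X_i$ contribute $a_iZ_i$, by the equation for $i+1$ (or, if $i=g$, because $Q=P$ there). So Equation 4 reads $a_iZ_i+b_iB_i=Z_{i-1}$, where $B_i$ is a polynomial in $Q$ and the $a_k,b_k$ with $k>i$. It follows that $a_i$ is a polynomial in the *increments* $Q(x)-P(x)$ and $b_k-1$. Its constant term is 1, and the denominators of its coefficients are products of the $Z_k$.

Let $\Delta$ be a power of $Z_1\cdots Z_g$ that clears all these denominators. It is a positive constant at $\sigma=0$, and we scale it to be 1 there. Also, $\Delta>0$ wherever $\chi>0$. If we write the vector of increments as $\Delta\eta$, then each $a_i$ is a polynomial in $\sigma,\theta,\eta$, equal to 1 at $\eta=0$.

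Now take $n\ge2$ from Lemma 2, and set

$$\kappa=\chi^n\Delta,\qquad\phi_l=(1-\kappa)+4\kappa\tau_l,\qquad Q(x)=P(x)\prod_l\phi_l^{s_l(f(x))},\qquad b_i=1+\chi\Delta\beta_i.$$

The $\phi_l$ are coin polynomials with property 1, and $Q=P$ on $X_g$. For any polynomials $\beta_i$, all increments are multiples of $\chi\Delta$. Hence the $a_i$ are polynomials, and property 3 holds. Equation 4 for $i=1$ says that $P'$ sums to 1.

It remains to choose the $\beta_i$ so that property 2 holds. We first find continuous functions that work. Where $\chi>0$, we have $Q(X_i)\ge Z_g>0$, and Equation 4 is solved by

$$a_i=b_i=t_i:=\frac{Z_{i-1}}{Q(X_{i-1})}\cdot\frac{Q(X_i)}{Z_i}>0,$$

because the product $t_i\cdots t_g$ telescopes. As $\chi\to0$, every ratio $Q(x)/P(x)$ is $1+O(\kappa)$, uniformly, and therefore so is $t_i$. Thus $\beta_i=(t_i-1)/(\chi\Delta)=O(\chi^{n-1})$ extends continuously to the cube by zero.

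With this choice, $a_i=b_i>0$ on the whole cube: both equal $t_i$ where $\chi>0$, and 1 elsewhere. Since $a_i$ and $b_i$ are polynomials in the parameters and $\beta$, property 2 survives when the $\beta_i$ are replaced by sufficiently close polynomial approximations. By Lemma 1, $a_i$ and $b_i$ are then coin polynomials. ◇

**Theorem 1** *For every joint maxent model, there is a loop-free HMM whose set of distributions is exactly $\mathcal E$.*

*Proof* Start with the uniform distribution, and process the distinct feature vectors $w$ one at a time. We maintain two properties. First, $P$ is uniform when $\sigma$ is an unprocessed vector. Second, $P\in\mathcal E$ at every point of the cube where $\sigma$ is not a processed vector.

To process $w$, replace $f_i,\sigma_i$ by $1-f_i,1-\sigma_i$ wherever $w_i=1$. This leaves $\mathcal E$ unchanged and makes $w=0$. The linear forms that are nonnegative on all feature vectors make up a rational polyhedral cone. Choose integer generators $s_1,\dots,s_m$, the first $g$ of which are the coordinate forms. Since $\chi$ vanishes at every other corner, Lemma 3 applies, and it changes nothing at those corners. All exponents in Equation 3 are affine in $f(x)$, so positive factors keep us in $\mathcal E$. Both properties are therefore maintained.

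At the end, Lemma 1 gives an HMM whose distributions on the open cube lie in $\mathcal E$. We must show that every $p\in\mathcal E$ occurs.

Let $x^*$ be a most likely output of $p$, and complement as before so that $f(x^*)=0$. Then $\log\big(p(x^*)/p(x)\big)$ is a linear form in $f(x)$, nonnegative on feature vectors. It is a nonnegative combination of the generators used to process $f(x^*)$, so

$$p(x)\propto\prod_l(z_l^*)^{s_l(f(x))}\quad\text{with }0<z^*_l\le1.$$

Let $\tau$ be the parameters introduced in that step, and fix those of the other steps at $\frac12$. The factors from the other steps equal 1 at $\sigma=0$, and so are positive nearby. Up to normalization, they and the $a_i,b_i$ can be absorbed into the weights of the coordinate forms. Thus, for $\sigma$ near 0, the final distribution is proportional to $\prod_lz_l^{s_l(f(x))}$, where $z_l(\sigma,\tau)$ is continuous and $2\tau_l\le z_l(0,\tau)\le8\tau_l$.

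Choose $\sigma\in(0,1)^g$ so close to 0 that, for every $l$, $z_l-z_l^*$ is negative on the face $\tau_l=0$ and positive on the face $\tau_l=1$. By the Poincaré–Miranda theorem, continuous functions with these signs have a common zero. It lies in $(0,1)^m$, and there the distribution is $p$. ◇

One might worry that the extra parameters create false optima. In the open cube, we can arrange that they do not.

**Theorem 2** *The HMM of Theorem 1 can be chosen so that, for any training data, the fixed points of the forward-backward algorithm in the open cube are exactly the parameters giving the maximum likelihood distribution in $\mathcal E$.*

*Proof* Append one tournament for each nonconstant feature, in order. A tournament with parameter $\frac12$ changes nothing, so the set of distributions is still $\mathcal E$. By Equation 2, the Jacobian of the final log weights with respect to the new parameters is triangular, with positive diagonal. Hence the parameterization has full rank everywhere in the open cube.

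Let $H_j$ and $T_j$ be the expected counts of heads and tails of coin $j$, given the data. The update is $\theta_j\leftarrow H_j/(H_j+T_j)$, and the derivative of the log likelihood is $H_j/\theta_j-T_j/(1-\theta_j)$. So the fixed points are the stationary points. By full rank, these are the points that are stationary in the log weights, in which the log likelihood is concave. ◇

It matters that the features are indicators. The distributions proportional to $(1,\lambda,\lambda^2)$ lie on an ellipse, and a polynomial map into an ellipse is constant.

## 3 Extensions

In a conditional model, the factor in Equation 2 depends on the history, so tournaments leave $\mathcal E$. We need a replacement. Call a polynomial map $S(p,t)$ a *move* if $S(p,0)=p$ and $S(p,t)\in\mathcal E$ for all $p\in\mathcal E$ and $|t|\le1$.

**Lemma 4** *If the velocities $\partial_tS(p,0)$ of finitely many moves span the tangent space of $\mathcal E$ at every $p$, then every compact subset of $\mathcal E$ is represented by a loop-free HMM.*

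*Proof* Let $T(p,t)$ be the composition of all the moves, each with its own parameter in $(-1,1)$. It has full rank in $t$ at $t=0$. Let $U_n$ be the set reached from the uniform table by $n$ applications of $T$. Then $U_n$ lies in the interior of $U_{n+1}$, so $U=\bigcup U_n$ is open.

If $p'$ is close enough to $p\in\mathcal E$, the implicit function theorem solves $T(p',t)=p$. So $U$ is also closed, and $U=\mathcal E$. A compact set therefore lies in some $U_n$. The $n$-fold composition is polynomial, and positive for parameters in $[-1,1]$. Rescale the parameters and apply Lemma 1. ◇

**Theorem 3** *For a classifier with two inputs, with any numbers of values and outputs, every compact subset of $\mathcal E$ is represented by a loop-free HMM.*

*Proof* Any $p\in\mathcal E$ can be written $p(x|i,j)=a_{ix}b_{jx}/Z_{ij}$, where

$$a_{ix}=\frac{p(x|i,1)}{p(1|i,1)},\qquad b_{jx}=\frac{p(x|1,j)}{p(x|1,1)},\qquad Z_{ij}=\sum_xa_{ix}b_{jx}=\frac{b_{j1}}{p(1|i,j)}.$$

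Note that $a_{i1}=1$. The key is that the normalizers have a symmetry. Given numbers $u_x$, $x\ne1$, no $Z_{ij}$ changes under the *shift*

$$a_{ix}\to a_{ix}-u_x\quad(x\ne1),\qquad b_{j1}\to b_{j1}+\sum_{x\ne1}u_xb_{jx}.$$

Fix a value $k$ of the first input and an output $z\ne1$. Add $t$ to $a_{kz}$, obtaining $a_{ix}(t)$ and $Z_{ij}(t)$. Only the normalizers $Z_{kj}(t)=Z_{kj}+tb_{jz}$ change. Then shift by

$$u_x=(1-F)^2a_{kx}(t),\qquad\text{where }F=\prod_j\frac{Z_{kj}(t)}{Z_{kj}}.$$

Call the resulting table $p_t$.

We claim that $p_t$ is polynomial in $t$. For $i\ne k$, the denominators are constant. For $i=k$ and $x\ne1$, the numerator contains $1-(1-F)^2=F(2-F)$, which is divisible by $Z_{kj}(t)$. The entry for $x=1$ is 1 minus the others. So $p_t=p+\sum_{e\ge1}t^eC_e(p)$, where the $C_e$ are Laurent polynomials in the entries of $p$.

For small $t$ we have $p_t\in\mathcal E$. Hence $p_t$ satisfies the polynomial equations of $\mathcal E$ for all $t$, and lies in $\mathcal E$ whenever it is positive.

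Let $\Pi$ be the product of all entries of $p$, and replace $t$ by $\varepsilon t\Pi^m$. For large $m$, the result is $p$ plus $\varepsilon\Pi$ times a polynomial in $p,t,\varepsilon$. Each entry of $p$ is at least $\Pi$. So for small $\varepsilon>0$, the result is positive for all $p\in\mathcal E$ and $|t|\le1$, and we have a move.

Since $u_x=O(t^2)$, its velocity is a positive multiple of the derivative of $p$ with respect to $a_{kz}$. Take these moves for all $k$ and $z$, and also with the two inputs exchanged. Their velocities span the tangent space, and Lemma 4 applies. ◇

The conclusion persists if some histories are discarded. With two outputs, this covers the Rasch model for any pattern of persons and test items.

## 4 Impossibility Results

We say that a model *needs loops* if no polynomial map from an open subset of any $\mathbb R^d$ into $\mathcal E$ has an image with nonempty interior in $\mathcal E$. In that case no loop-free HMM represents even a small open set of tables. If a model needs loops after some histories are discarded, then it needed them before.

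Consider two outputs, L and M, and three histories in which the odds of L are $\lambda$, $\mu$ and $\lambda\mu$. The probabilities of L satisfy

$$p_1p_2(1-p_3)=(1-p_1)(1-p_2)p_3.$$

If the $p_h$ were nonconstant polynomials, the terms of highest degree on the two sides would have opposite signs. So this model needs loops.

For larger models we count degrees more carefully. In each proof below, we assume that a polynomial map of the forbidden kind exists. The equations of $\mathcal E$ then hold identically in $\theta$. By Sard's theorem, the differential has rank $\dim\mathcal E$ at some point.

The degree of a rational function is that of its numerator minus that of its denominator. We write $\operatorname{ord}_\pi$ for the exponent of an irreducible real polynomial $\pi$.

**Lemma 5** *Let $F_1,\dots,F_m$ be, up to constants, products of integer powers of distinct irreducible polynomials whose degrees sum to $N$. If $J$ is a nonzero $m\times m$ minor of the matrix with rows $\nabla F_k/F_k$, then $-N\le\deg J\le-m$.*

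*Proof* Every entry has degree at most $-1$, which gives the upper bound. Every row is an integer combination of the rows $\nabla\pi/\pi$. When we expand $J$ by multilinearity, the terms that use one $\pi$ twice vanish. So $J\prod\pi$ is a nonzero polynomial, which gives the lower bound. ◇

For two outputs, let $p_h=P(\mathrm L|h)$, $o_h=p_h/(1-p_h)$, and $v_h=f(\mathrm L,h)-f(\mathrm M,h)$. Then $\log o_h=v_h\cdot\log\lambda$. For a set $S$ of histories, let $N_S$ be the sum of the degrees of the distinct irreducible factors of $\prod_{h\in S}p_h(1-p_h)$.

If $S$ is nonempty and its vectors $v_h$ are linearly independent, then the rows $\nabla o_h/o_h=\nabla p_h/\big(p_h(1-p_h)\big)$ have a nonzero maximal minor. Row $h$ has degree at most $-\deg p_h-1$. Lemma 5 gives

$$N_S>\sum_{h\in S}\deg p_h.\qquad(5)$$

**Theorem 4** *Suppose that a model with two outputs does not need loops. Then every minimal linearly dependent family of nonzero vectors $v_h$ has even size, and satisfies a relation whose coefficients are all $\pm1$.*

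*Proof* Write the relation as $\sum c_hv_h=0$, with integers $c_h$ having no common divisor. Then $\prod o_h^{c_h}=1$. The $p_h$ are nonconstant, so comparing terms of highest degree, as in the example, shows that $\sum c_h$ is even.

Suppose that a prime $q$ divides some $c_h$. The set $S=\{h:q\nmid c_h\}$ is nonempty and proper, so its vectors are independent. Also, $\prod_{h\in S}o_h^{c_h}$ is the $q$th power of a rational function. If some $\pi$ divided $\prod_{h\in S}p_h(1-p_h)$ exactly once, its exponent in this $q$th power would be $\pm c_h$ for some $h\in S$, which is impossible. Every factor therefore occurs at least twice, and $N_S\le\sum_{h\in S}\deg p_h$. This contradicts Equation 5. ◇

In the Bradley–Terry model, the histories are the edges of a graph, and $i$ beats its neighbor $j$ with probability $\lambda_i/(\lambda_i+\lambda_j)$.

**Corollary 1** *If the graph is bipartite, every compact subset of the Bradley–Terry model is represented by a loop-free HMM. Otherwise the model needs loops.*

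*Proof* In the bipartite case, the model is a two-input classifier with some histories discarded. Otherwise, an odd cycle gives a minimal dependent family of odd size. ◇

We now turn to classifiers with any number $c\ge2$ of outputs. Let there be three inputs, with disjoint value sets $V_1,V_2,V_3$ of size $n$. A *line in direction $s$* is a set of $c$ histories that differ only in input $s$. It is specified by $c+2$ values. A line is *signed* for a function $u$ of the history if $u$ is positive on all of it, or negative on all of it.

**Lemma 6** *Let $n\ge2c(c+2)$, and let $u(h)=\sum_{y\in h}\alpha_y$ be a real function that is not identically zero. If $\rho_s$ is the fraction of lines in direction $s$ that are signed, then $(n-c)(\rho_1+\rho_2+\rho_3)\ge1$.*

*Proof* Suppose not. In each $V_s$, fix a most frequent value of $\alpha$, and call the elements that have it *typical*. Let $\delta_s$ be the fraction that are not typical.

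Choose $c$-element sets $R_1\subset V_1$ and $R_2\subset V_2$, and an element $y_3\in V_3$, uniformly and independently. Let $y_1$ maximize $\alpha$ on $R_1$, and let $y_2$ minimize it on $R_2$. If $u(y_1,y_2,y_3)>0$, the line $(y_1,R_2,y_3)$ is signed. If $u(y_1,y_2,y_3)<0$, the line $(R_1,y_2,y_3)$ is signed. Given $R_1$ and $R_2$, one of these cases occurs with probability at least $\delta_3$. A union bound over the elements of $R_1$ and $R_2$ gives

$$\delta_3\le c(\rho_1+\rho_2)<\frac c{n-c}.$$

By symmetry, $\delta_1$ and $\delta_2$ are also below $c/(n-c)$.

Let $u_0$ be the value of $u$ on typical triples. If $u_0\ne0$, every line whose $c+2$ values are typical is signed. Then $(n-c)\rho_1\ge n-c-c(c+2)\ge1$, a contradiction.

If $u_0=0$, some value $y$ is not typical, say in $V_3$. A random line in direction 1 or 2 uses $y$ with probability $1/n$, and is then signed if its other $c+1$ values are typical. So

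$$(n-c)(\rho_1+\rho_2)\ge\frac2n\big(n-c-c(c+1)\big)\ge1,$$

again a contradiction. ◇

**Theorem 5** *A classifier with $c\ge2$ outputs needs loops if three of its inputs have at least $n$ values each, where $n=2$ for $c=2$, and $n=2c(c+2)$ otherwise.*

*Proof* By discarding histories, we may assume that there are exactly three inputs, each with $n$ values. For $c=2$, the relation $v_{011}+v_{101}+v_{110}=v_{000}+2v_{111}$ is minimal, and Theorem 4 applies.

In general, let $N$ be the sum of the degrees of the distinct irreducible factors of all the polynomials $P(x|h)$. For a line $\ell=\{h_1,\dots,h_c\}$, define the polynomial

$$D_\ell=\det\big[P(x|h_m)\big]_{m,x}.$$

Suitable weights bring this matrix close to the identity. So the determinant is a nonzero analytic function on $\mathcal E$, it vanishes on no nonempty open set, and $D_\ell\neq0$. We will bound a sum of the degrees of these determinants in two incompatible ways.

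Choose reference sets $R_s\subset V_s$ of size $c$, and elements $w_s\in R_s$. For $y\in V_s\setminus R_s$, let $\ell(y)$ be the line specified by $y$, $w_{s+1}$ and $R_{s+2}$, with indices modulo 3. We first show that

$$\sum_y\deg D_{\ell(y)}<N.\qquad(6)$$

Write $P(x|h)=\prod_{y\in h}a_{yx}/Z_h$, normalized so that $a_{y1}=1$ for all $y$, and $a_{w_2x}=a_{w_3x}=1$ for all $x$. The remaining $r=(3n-2)(c-1)$ weights are Laurent monomials in the table entries, and their logarithms are coordinates on $\mathcal E$. Hence the rows $G_{yx}=\nabla a_{yx}/a_{yx}$ have a nonzero $r\times r$ minor $J$. By Lemma 5, $\deg J\ge-N$.

Differentiating $Z_h$ gives

$$\nabla Z_h/Z_h=\sum_{x\ge2}P(x|h)\sum_{y\in h}G_{yx}.$$

For each $y$ outside the reference sets, with $\ell(y)=\{h_1,\dots,h_c\}$, replace its $c-1$ rows by the logarithmic gradients of $Z_{h_m}/Z_{h_1}$, $m=2,\dots,c$. The new rows involve only the rows of $y$ and of reference values, so the change is block triangular. The diagonal block for $y$ is $\big[P(x|h_m)-P(x|h_1)\big]_{m,x\ge2}$. Its determinant is $D_{\ell(y)}$, because probabilities sum to 1. The new minor is thus $J\prod_yD_{\ell(y)}$, and by Lemma 5 its degree is at most $-r$. This proves Equation 6.

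Next, let $\pi$ be an irreducible factor of some $P(x|h_0)$. Since probabilities sum to 1, there is an $x'$ with $\pi\nmid P(x'|h_0)$. The function

$$u(h)=\operatorname{ord}_\pi P(x|h)-\operatorname{ord}_\pi P(x'|h)=\sum_{y\in h}\operatorname{ord}_\pi(a_{yx}/a_{yx'})$$

has the form required by Lemma 6. If $\ell$ is signed for $u$, then $\pi$ divides all of column $x$ or all of column $x'$, and so $\pi$ divides $D_\ell$.

Now choose the $R_s$ and $w_s$ uniformly, independently for the three inputs. For a uniform $y\in V_s\setminus R_s$, the line $\ell(y)$ is uniform in direction $s+2$. By Lemma 6, the expected number of $y$ with $\pi\mid D_{\ell(y)}$ is at least 1. Multiplying by $\deg\pi$ and summing over $\pi$, we find that the left side of Equation 6 has expectation at least $N$. This is a contradiction. ◇

Finally, consider a linear-chain Conditional Random Field (CRF) (Lafferty, McCallum, and Pereira, 2001). It has a positive matrix $T$ of label transition weights, and a positive vector $e_w$ of label weights for each word $w$. Its features are counts, but our definitions apply unchanged.

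**Corollary 2** *With $n$ as in Theorem 5, a CRF with $c\ge2$ labels and a vocabulary of at least $3n$ words needs loops, already on sentences of length three.*

*Proof* Let the three words range over disjoint sets of size $n$. The probability that the middle label is $x$ is proportional to $(T^\top e_{w_1})_x(e_{w_2})_x(Te_{w_3})_x$. So marginalization maps the CRF into the three-input classifier.

Where $T$ is invertible, the three families of factors can be varied freely, and the map has full rank. Such weights are dense, so the map takes sets with interior to sets with interior. It is linear in the table, so it preserves polynomials. Now apply Theorem 5. ◇

## 5 Discussion

The classical conversion of a Markov random field into a Bayesian network with the same distributions requires a chordal graph. Staged trees allow tying, but without hidden variables their maximum likelihood estimates are rational in the data (Duarte, Marigliano, and Sturmfels, 2021). This fails for every graph that is not chordal (Geiger, Meek, and Sturmfels, 2006). Theorem 1 shows that tying, fixed transitions and hidden variables together handle every graph, and every other set of indicator features.

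For conditional models, the closest results we know separate CRFs from locally normalized models with limited lookahead (Smith and Johnson, 2007; Andor et al., 2016). Those separations vanish once the local model sees the whole input. Our networks see the whole input and may have any finite set of hidden variables, but they must stay inside the maxent model. A classifier can also be obtained by conditioning a naive Bayes model on its leaves, but that puts the division back. Work on Bernoulli factories identifies the functions of a given coin that can be simulated by finite automata (Mossel and Peres, 2005), or with boundedly many flips (Goyal and Sigman, 2012). There the parameterization is prescribed, while here it is the unknown.

Several of our tools come from elsewhere. Tournaments are standard in genetic algorithms (Goldberg and Deb, 1991), and tournaments on binary features are used to watermark text (Dathathri et al., 2024). Clearing denominators in a polynomial family, composing such families, and approximating their parameters follows the method of sprays (Gromov, 1989). With related methods, Arzhantsev (2023) showed that nondegenerate complex toric varieties are images of affine space. That result does not give Theorem 1, which requires a constant normalizer and control of the real positive part. Lemma 5 is a multivariate form of the argument behind the Mason–Stothers theorem (Stothers, 1981; Mason, 1984).

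Our results concern exact representation. The networks are large, and we make no claim that they are practical. Theorem 2 does not exclude training runs that approach the boundary of the cube. We do not know whether a single network can serve for all weights in Theorem 3, or how small $n$ can be in Theorem 5 when $c>2$. We have also not classified all conditional models. With two outputs, Theorem 4 reduces that problem to feature vectors that form a regular matroid in which every circuit is even.

## References

Andor, D., et al. 2016. Globally normalized transition-based neural networks. *ACL*.

Arzhantsev, I. 2023. On images of affine spaces. arXiv:2209.08607.

Dathathri, S., et al. 2024. Scalable watermarking for identifying large language model outputs. *Nature* 634.

Duarte, E., O. Marigliano, and B. Sturmfels. 2021. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* 27.

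Geiger, D., C. Meek, and B. Sturmfels. 2006. On the toric algebra of graphical models. *Annals of Statistics* 34.

Goldberg, D., and K. Deb. 1991. A comparative analysis of selection schemes used in genetic algorithms. *Foundations of Genetic Algorithms*.

Goodman, J. 2002. Reduction of maximum entropy models to hidden Markov models. *UAI*. arXiv:1301.0570.

Goyal, V., and K. Sigman. 2012. On simulating a class of Bernstein polynomials. *ACM Transactions on Modeling and Computer Simulation* 22.

Gromov, M. 1989. Oka's principle for holomorphic sections of elliptic bundles. *Journal of the AMS* 2.

Lafferty, J., A. McCallum, and F. Pereira. 2001. Conditional random fields: probabilistic models for segmenting and labeling sequence data. *ICML*.

Mason, R. C. 1984. *Diophantine Equations over Function Fields*. Cambridge University Press.

Mossel, E., and Y. Peres. 2005. New coins from old: computing with unknown bias. *Combinatorica* 25.

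Smith, N., and M. Johnson. 2007. Weighted and probabilistic context-free grammars are equally expressive. *Computational Linguistics* 33.

Stothers, W. W. 1981. Polynomial identities and Hauptmoduln. *Quarterly Journal of Mathematics* 32.
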